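# A Short Proof of the Oracle Property for Partially Linear Models With Measurement Errors

Claude

*Autonomous unpublished manuscript*

This article gives an elementary proof of the main theorem of Liang and Li (2009): root-$n$ consistency, sparsity, and asymptotic normality of a local minimizer of the bias-corrected penalized least squares criterion in a partially linear measurement error model. As in that theorem, the dimension is fixed, the measurement error covariance is known, and the local linear bandwidths have order $n^{-1/5}$. A single second-moment lemma shows that smoothing has a negligible effect on cross-products of residuals. What remains is the minimization of a quadratic plus a penalty. No uniform convergence theorem for the fitted curves and no general semiparametric theory is used. We state the support, moment, rank, and penalty conditions that the original proof uses tacitly, and show by examples that the last two cannot be omitted.

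KEY WORDS: Correction for attenuation; Errors-in-variables; Local linear regression; Partial residual; SCAD; Variable selection.

## 1. INTRODUCTION

Partially linear models allow one covariate to act through an unspecified curve while the others act linearly. Robinson (1988) and Speckman (1988) estimated the linear coefficients at the parametric rate by smoothing out the curve and regressing residuals on residuals. Liang, Härdle, and Carroll (1999) corrected this estimator for additive measurement error. Liang and Li (2009, theorem 1) added the nonconcave penalties of Fan and Li (2001) and obtained the oracle property.

Related work treats other estimators. Ma and Li (2010) studied penalized estimating equations for general measurement error models. Loh and Wainwright (2012) analyzed the corrected Gram matrix in high-dimensional linear regression. Li, Jia, and Song (2027) used that matrix for screening in partially linear models. They chose a leave-one-out boundary kernel because local linear weights, which depend on the whole sample, would lengthen their arguments. We know of no proof of Liang and Li's theorem other than the original one.

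The difficulty in the theorem is that the same observations are used to fit the curves and to estimate the coefficients. The original proof handles this with three outside results:

- uniform convergence of the fitted curves (Mack and Silverman 1982);
- a lemma on weighted sums, whose proof is referred to Liang et al. (1999);
- the theory of Newey (1994), whose assumptions are checked through Fréchet derivatives.

We replace all three by one lemma, proved in full. On an event determined by the smoothing covariate, every local linear weight is at most $C/(nh)$ in absolute value. At $h\asymp n^{-1/5}$, this crude bound can be applied to all $n^2$ weights, ignoring that most of them vanish. The residual cross-products then differ from their ideal versions by $O_p(n^{2/5})$, which is negligible against $\sqrt n$. The criterion depends on the data only through these cross-products, so this one estimate serves for consistency, sparsity, and normality. The only probability theorems we quote are Hoeffding's inequality, the law of large numbers, and the central limit theorem for iid vectors.

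The individual devices are known. Treating the smoother as a matrix follows Speckman (1988), and conditions on the largest weight appear in Liang et al. (1999). Our weight bounds are a random-design version of Tsybakov (2009, lemma 1.3). Separating the diagonal of a quadratic form is classical. The use of first-order conditions follows Fan and Li (2001). Minimizing over the true model and then checking the other coordinates is familiar from Wainwright (2009) and Fan and Lv (2011). Our contribution is the short, complete route through these devices.

Section 2 states the theorem and explains its hypotheses. Section 3 discusses the scope of the argument. The Appendix contains the conditions and the proof.

## 2. PENALIZED LEAST SQUARES METHOD

Let $(\mathbf W_i,Z_i,Y_i)$, $i=1,\dots,n$, be iid observations from
$$
Y=\mathbf X^{\mathrm T}\boldsymbol\beta_0+\nu(Z)+\varepsilon,\qquad \mathbf W=\mathbf X+\mathbf U. \tag{1}
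$$
Here $\mathbf X\in\mathbb R^d$ with $d$ fixed, $Z$ is scalar, and $E(\varepsilon\mid\mathbf X,Z)=0$. The error $\mathbf U$ is independent of $(\mathbf X,Z,Y)$. It has mean zero and a known covariance $\Sigma_{uu}$, which may be singular.

For any variable $T$, write $\widetilde T=T-E(T\mid Z)$. For an observed $T$, write $\widehat T_i=T_i-\widehat m(Z_i)$, where $\widehat m$ is the local linear estimate of $E(T\mid Z=\cdot)$, computed coordinatewise. With $p_j=p_{\lambda_j}$ and tuning parameters $\lambda_j$ depending on $n$, the criterion is
$$
\mathcal L_P(\boldsymbol\beta)=\frac12\sum_{i=1}^n(\widehat Y_i-\widehat{\mathbf W}_i^{\mathrm T}\boldsymbol\beta)^2-\frac n2\boldsymbol\beta^{\mathrm T}\Sigma_{uu}\boldsymbol\beta+n\sum_{j=1}^d p_j(|\beta_j|). \tag{2}
$$

Order the coordinates so that $\beta_{j0}\ne0$ exactly when $j\le s$. Superscripts $(1)$ and $(2)$ denote the first $s$ and the last $d-s$ coordinates of a vector, and $\mathbf x^{\otimes2}=\mathbf x\mathbf x^{\mathrm T}$. Put
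$$
a_n=\max_{j\le s}|p_j'(|\beta_{j0}|)|,\qquad b_n=\max_{j\le s}|p_j''(|\beta_{j0}|)|,
$$
$$
\mathbf b=\{p_j'(|\beta_{j0}|)\operatorname{sgn}(\beta_{j0})\}_{j\le s},\qquad \Sigma_\lambda=\operatorname{diag}\{p_j''(|\beta_{j0}|)\}_{j\le s}.
$$
Let $\Sigma_{X|Z}$ be the leading $s\times s$ block of $\Sigma=\operatorname{cov}(\widetilde{\mathbf X})$, and let $\Gamma$ be the leading $s\times s$ block of
$$
E\{\widetilde{\mathbf X}(\varepsilon-\mathbf U^{\mathrm T}\boldsymbol\beta_0)+\varepsilon\mathbf U+(\mathbf U\mathbf U^{\mathrm T}-\Sigma_{uu})\boldsymbol\beta_0\}^{\otimes2}. \tag{3}
$$
Call $\widehat{\boldsymbol\beta}$ a *root-$n$ local minimizer* if $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(n^{-1/2})$ and, with probability tending to one, it is a local minimizer of $\mathcal L_P$ on $\mathbb R^d$.

**Theorem 1** (Liang and Li 2009). *Assume conditions (a)–(e) and conventions (C1)–(C3) of the Appendix. Let $a_n=O(n^{-1/2})$ and $b_n\to0$.*

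*(1) If $\Sigma$ is positive definite, a root-$n$ local minimizer exists.*

*(2) Suppose that, for each $j>s$, $\sqrt n\lambda_j\to\infty$ and*
$$
\liminf_{n\to\infty}\,\liminf_{t\to0+}\,p_j'(t)/\lambda_j>0. \tag{4}
$$
*Then, even if $\Sigma$ is singular, there is a root-$n$ local minimizer such that (a) $P(\widehat{\boldsymbol\beta}^{(2)}=0)\to1$, and (b)*
$$
\sqrt n(\Sigma_{X|Z}+\Sigma_\lambda)\{\widehat{\boldsymbol\beta}^{(1)}-\boldsymbol\beta_0^{(1)}+(\Sigma_{X|Z}+\Sigma_\lambda)^{-1}\mathbf b\}\xrightarrow{D}N(0,\Gamma).
$$
*Every root-$n$ local minimizer satisfies (a) and (b) if (4) holds in the uniform form*
$$
\liminf_{n\to\infty}\ \inf_{0<t\le Cn^{-1/2}}p_j'(t)/\lambda_j>0\quad\text{for each }C>0. \tag{5}
$$

*Remark 1.* Liang and Li state (4) and use it in the form (5). Theorem 1 covers both readings. When $\sqrt n\lambda_j\to\infty$, (5) holds for the smoothly clipped absolute deviation (SCAD), hard-thresholding, and $L_q$ ($0<q\le1$) penalties.

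*Remark 2.* Conventions (C1) and (C2) make explicit the usual interval support of $Z$ and the moments required by the limit theorems in the original proof. That proof makes two further tacit assumptions. It expands the penalty about the nonzero coefficients, which is (C3). In Part (1) it also uses positive definiteness of all of $\Sigma$, although its condition (a) names only $\Sigma_{X|Z}$. Section A.2 shows that Part (1) is false if either assumption is dropped. For the penalties in Remark 1, (C3) is automatic when $\lambda_j\to0$, which Liang and Li assume in Part (2). Fan and Peng (2004) impose a smoothness condition on $p_j''$ for the same purpose.

## 3. DISCUSSION

A uniform bound on the fitted curves does not by itself control their interaction with the errors. For example, if $\eta_i$ are independent random signs and $\Delta_i=n^{-1/3}\eta_i$, then $\max_i|\Delta_i|=o(n^{-1/4})$, but $\sum_i\eta_i\Delta_i=n^{2/3}$. What matters is that each observation has little weight in each fitted value. Once that fact is used directly, the uniform bound is no longer needed.

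The smoothing step uses only unconditional second moments. It allows heteroscedastic errors, discontinuous kernels, and a different bandwidth for each regression. We do not treat the companion results of Liang and Li (2009) on estimated $\Sigma_{uu}$ and on quantile regression.

## APPENDIX: ASSUMPTIONS AND TECHNICAL DETAILS

We keep the original labels but list only the parts of the conditions that we use. We do not need the conditional third moment of $\varepsilon$, derivatives of the density of $Z$, or a joint density of $(Y,Z)$.

**Regularity Conditions:**

(a) $\Sigma_{X|Z}$ is positive definite.

(b) Each bandwidth is a nonrandom sequence $h\asymp n^{-1/5}$.

(c) The kernel $K$ is a bounded symmetric density that vanishes outside some interval $[-\kappa,\kappa]$.

(d) The density $f_Z$ of $Z$ is bounded away from zero and infinity on its support.

(e) $E(Y\mid Z=z)$ and $E(\mathbf W\mid Z=z)$ have bounded second derivatives.

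**Conventions:**

(C1) The support of $Z$ is a compact interval.

(C2) $\widetilde{\mathbf W}$, $\varepsilon$, and $\widetilde{\mathbf W}(\varepsilon-\mathbf U^{\mathrm T}\boldsymbol\beta_0)$ have finite second moments.

(C3) Each $p_j$ is nonnegative, vanishes at $0$, and is continuous on $(0,\infty)$. For $j\le s$ and each fixed $C$, uniformly in $|t|\le Cn^{-1/2}$,
$$
p_j'(|\beta_{j0}|+t)=p_j'(|\beta_{j0}|)+\{p_j''(|\beta_{j0}|)+o(1)\}t .
$$

Below, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line. We use Hoeffding's (1963) inequality in this form: an average of $n$ independent variables with values in $[-B,B]$ differs from its mean by at least $t$ with probability at most $2\exp\{-nt^2/(2B^2)\}$.

**Lemma A.1.** *Assume (b)–(e), (C1), and (C2). For any two coordinates $T$ and $T^*$ of $(Y,\mathbf W)$, possibly equal,*
$$
\sum_{i=1}^n\widehat T_i\widehat T_i^*=\sum_{i=1}^n\widetilde T_i\widetilde T_i^*+O_p(n^{2/5}).
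$$

*Proof. Step 1: The weights.* Let $m(z)=E(T\mid Z=z)$, and let $h$ be the bandwidth for $T$. Put $u_{ij}=(Z_j-Z_i)/h$ and $H(u)=K(u)(1,u)^{\mathrm T}(1,u)$. The local linear fit is $\widehat m(Z_i)=\sum_jS_{ij}T_j$, where
$$
S_{ij}=\frac{K(u_{ij})}{nh}\,(1,0)M_i^{-1}(1,u_{ij})^{\mathrm T},\qquad M_i=\frac1{nh}\sum_jH(u_{ij}).
$$
We have
$$
E(M_i\mid Z_i)=\frac{n-1}{n}\int H(u)f_Z(Z_i+hu)\,du+\frac{H(0)}{nh}.
$$
At least one of $[Z_i-\kappa h,Z_i]$ and $[Z_i,Z_i+\kappa h]$ lies in the support of $Z$. Both $\int_{-\kappa}^0H$ and $\int_0^\kappa H$ are positive definite, since $K$ is a density with mass $1/2$ on each side of zero. Hence the eigenvalues of $E(M_i\mid Z_i)$ lie between two positive constants.

Given $Z_i$, each entry of $M_i$ is an average of $n$ independent variables bounded by $C/h$. Hoeffding's inequality and a union bound show that, for suitable constants, the event
$$
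G_n=\{\text{all eigenvalues of }M_1,\dots,M_n\text{ lie in }[c,C]\}
$$
fails with probability at most $Cn\exp(-cnh^2)\to0$.

On $G_n$ we have $|S_{ij}|\le CK(u_{ij})/(nh)$, and so $\sum_j|S_{ij}|\le C(M_i)_{11}\le C$. The definition of $M_i$ gives $\sum_jS_{ij}(1,u_{ij})=(1,0)$. The bias at $Z_i$ is therefore
$$
r_i:=\sum_jS_{ij}m(Z_j)-m(Z_i)=\sum_jS_{ij}\{m(Z_j)-m(Z_i)-m'(Z_i)(Z_j-Z_i)\}.
$$
Only terms with $|Z_j-Z_i|\le\kappa h$ contribute. Thus, on $G_n$,
$$
|S_{ij}|\le C/(nh),\qquad |r_i|\le Ch^2\qquad\text{for all }i,j. \tag{A.1}
$$
Redefine $S_{ij}$ and $r_i$ to be zero off $G_n$. They remain functions of $Z_1,\dots,Z_n$, and (A.1) now holds everywhere.

*Step 2: Second moments.* Put $\xi_i=\widetilde T_i$ and $\eta_i=\widetilde T_i^*$, which are square integrable by (C2). Put
$$
\Delta_i=r_i+\sum_jS_{ij}\xi_j,
$$
so that $\widehat T_i=\xi_i-\Delta_i$ on $G_n$. Given $Z_1,\dots,Z_n$, the pairs $(\xi_i,\eta_i)$ are independent and centered. Consequently, a product of these variables in which some index occurs exactly once has conditional mean zero. This fact and (A.1) give
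$$
E\sum_i\Delta_i^2=\sum_iEr_i^2+\sum_{i,j}E(S_{ij}^2\xi_j^2)\le C(nh^4+h^{-2})=O(n^{2/5}). \tag{A.2}
$$
Next,
$$
\sum_i\eta_i\Delta_i=\sum_ir_i\eta_i+\sum_iS_{ii}\eta_i\xi_i+\sum_{i<j}(S_{ij}\eta_i\xi_j+S_{ji}\eta_j\xi_i).
$$
The middle sum has mean absolute value at most $C/h$. By the same fact, each of the other two sums has orthogonal terms. Since $E(\eta_i^2\xi_j^2)=E\eta_1^2\,E\xi_1^2$ for $i\ne j$, their second moments are at most $Cnh^4$ and $Cn^2(nh)^{-2}$, respectively. Hence $\sum_i\eta_i\Delta_i=O_p(n^{1/5})$.

Define $\Delta_i^*$ in the same way for $T^*$. With probability tending to one,
$$
\sum_i\widehat T_i\widehat T_i^*-\sum_i\xi_i\eta_i=\sum_i\Delta_i\Delta_i^*-\sum_i\eta_i\Delta_i-\sum_i\xi_i\Delta_i^*.
$$
The first sum on the right is $O_p(n^{2/5})$ by (A.2) and the Cauchy–Schwarz inequality. The other two are $O_p(n^{1/5})$. ∎

### A.1 Proof of Theorem 1

*Step 1: The quadratic.* Define
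$$
A_n=\frac1n\sum_i\widehat{\mathbf W}_i^{\otimes2}-\Sigma_{uu},\qquad \mathbf g_n=\frac1n\sum_i\widehat{\mathbf W}_i\widehat Y_i-A_n\boldsymbol\beta_0 .
$$
Expanding (2) gives the exact identity
$$
D(\mathbf v):=\frac{\mathcal L_P(\boldsymbol\beta_0+\mathbf v)-\mathcal L_P(\boldsymbol\beta_0)}n=Q(\mathbf v)+R(\mathbf v^{(1)})+\sum_{j>s}p_j(|v_j|),
$$
where
$$
Q(\mathbf v)=\tfrac12\mathbf v^{\mathrm T}A_n\mathbf v-\mathbf g_n^{\mathrm T}\mathbf v,\qquad R(\mathbf w)=\sum_{j\le s}\{p_j(|\beta_{j0}+w_j|)-p_j(|\beta_{j0}|)\}.
$$

By (1), $\widetilde{\mathbf W}=\widetilde{\mathbf X}+\mathbf U$ and $\widetilde Y=\widetilde{\mathbf X}^{\mathrm T}\boldsymbol\beta_0+\varepsilon$. Lemma A.1 thus gives $\mathbf g_n=n^{-1}\sum_i\boldsymbol\psi_i+O_p(n^{-3/5})$, where the $\boldsymbol\psi_i$ are iid copies of the square integrable vector
$$
\begin{aligned}
\boldsymbol\psi&=\widetilde{\mathbf W}(\varepsilon-\mathbf U^{\mathrm T}\boldsymbol\beta_0)+\Sigma_{uu}\boldsymbol\beta_0\\
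&=\{\widetilde{\mathbf X}(\varepsilon-\mathbf U^{\mathrm T}\boldsymbol\beta_0)+\varepsilon\mathbf U\}-(\mathbf U\mathbf U^{\mathrm T}-\Sigma_{uu})\boldsymbol\beta_0 .
\end{aligned}
$$
The term in braces has mean zero given $\mathbf U$, and the last term is a centered function of $\mathbf U$. They are uncorrelated, so the sign between them does not affect the covariance. Thus $\boldsymbol\psi$ has mean zero and covariance (3). Lemma A.1, the law of large numbers, and the central limit theorem yield
$$
A_n\xrightarrow{P}\Sigma,\qquad \mathbf g_n=O_p(n^{-1/2}),\qquad \sqrt n\,\mathbf g_n^{(1)}\xrightarrow{D}N(0,\Gamma). \tag{A.3}
$$

*Step 2: Existence and rate.* Let $C$ in (C3) grow sufficiently slowly with $n$, and use $b_n\to0$. This gives sequences $\rho_n\to0$ and $\delta_n\to0$, with $\sqrt n\rho_n\to\infty$, such that
$$
\|\nabla R(\mathbf w)-\mathbf b\|\le\delta_n\|\mathbf w\|\qquad\text{for }\|\mathbf w\|\le\rho_n. \tag{A.4}
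$$
On this ball the mean value theorem gives $R(\mathbf w)\ge-\|\mathbf b\|\|\mathbf w\|-\delta_n\|\mathbf w\|^2$. Also $\|\mathbf b\|\le\sqrt s\,a_n=O(n^{-1/2})$.

Take $V=\mathbb R^d$ for Part (1), and $V=\{\mathbf v:\mathbf v^{(2)}=0\}$ for Part (2). In each case $\Sigma$ is positive definite on $V$. The function $D$ is lower semicontinuous, so it has a (measurable) minimizer $\widehat{\mathbf v}$ on the compact set $\{\mathbf v\in V:\|\mathbf v\|\le\rho_n\}$. By (A.3) and $p_j\ge0$, with probability tending to one,
$$
0=D(0)\ge D(\widehat{\mathbf v})\ge c\|\widehat{\mathbf v}\|^2-(\|\mathbf g_n\|+\|\mathbf b\|)\|\widehat{\mathbf v}\|.
$$
Hence $\widehat{\mathbf v}=O_p(n^{-1/2})$. In particular, with probability tending to one, $\|\widehat{\mathbf v}\|<\rho_n$ and $\widehat{\mathbf v}$ is a local minimizer of $D$ on $V$. Taking $\widehat{\boldsymbol\beta}=\boldsymbol\beta_0+\widehat{\mathbf v}$ proves Part (1).

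*Step 3: Sparsity.* Under the hypotheses of Part (2), any $\widehat{\mathbf v}=O_p(n^{-1/2})$ satisfies
$$
\partial_jQ(\widehat{\mathbf v})=(A_n\widehat{\mathbf v}-\mathbf g_n)_j=O_p(n^{-1/2})=o_p(\lambda_j),\qquad j>s. \tag{A.5}
$$
The minimizer from Step 2 has $\widehat{\mathbf v}^{(2)}=0$. We show that it is also a local minimizer on $\mathbb R^d$.

By (4) and $p_j\ge0$, there are $c>0$ and $\tau_n>0$ such that $p_j(t)\ge c\lambda_jt$ for $0\le t\le\tau_n$ and $j>s$. By (A.5), with probability tending to one, $|\partial_jQ|<c\lambda_j$ at $\widehat{\mathbf v}$ for all $j>s$. By continuity, these inequalities persist on a ball about $\widehat{\mathbf v}$, whose radius we take below $\min(\tau_n,\rho_n-\|\widehat{\mathbf v}\|)$. If $\mathbf v$ is in this ball, so is $\mathbf v^\circ=(\mathbf v^{(1)},0)$. The mean value theorem for $Q$ then gives
$$
D(\mathbf v)\ge D(\mathbf v^\circ)+\sum_{j>s}\{p_j(|v_j|)-c\lambda_j|v_j|\}\ge D(\mathbf v^\circ)\ge D(\widehat{\mathbf v}).
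$$
So a root-$n$ local minimizer satisfying 2(a) exists.

Now assume (5), and let $\boldsymbol\beta_0+\widehat{\mathbf v}$ be any root-$n$ local minimizer. Fix $C$ and $j>s$. If $0<|\widehat v_j|\le Cn^{-1/2}$, stationarity in $v_j$ requires $|\partial_jQ(\widehat{\mathbf v})|=p_j'(|\widehat v_j|)\ge c\lambda_j$, with $c$ depending on $C$. By (A.5), this event has probability tending to zero. Letting $C\to\infty$ proves 2(a) for this minimizer as well.

*Step 4: Normality.* Let $\boldsymbol\beta_0+\widehat{\mathbf v}$ be any root-$n$ local minimizer satisfying 2(a). With probability tending to one, $\widehat{\mathbf v}^{(2)}=0$, and stationarity in the first $s$ coordinates reads
$$
(A_n\widehat{\mathbf v})^{(1)}+\nabla R(\widehat{\mathbf v}^{(1)})=\mathbf g_n^{(1)}.
$$
By (A.3), (A.4), and $\|\Sigma_\lambda\|=b_n\to0$, it follows that
$$
(\Sigma_{X|Z}+\Sigma_\lambda)\widehat{\mathbf v}^{(1)}+\mathbf b=\mathbf g_n^{(1)}+o_p(n^{-1/2}).
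$$
Multiplying by $\sqrt n$ and using (A.3) proves 2(b). ∎

### A.2 Examples for Remark 2

These examples are not used in the proof. Let $Z$, $X_1$, and $\varepsilon$ be independent and uniform on $[0,1]$, $\{-1/2,1/2\}$, and $[-1/2,1/2]$, respectively. Let $Y=X_1+\varepsilon$ and $W_1=X_1$. Then $(Y,Z)$ is uniform on a rectangle, and the original distributional conditions hold with $\Sigma_{X|Z}=1/4$.

*The expansion in (C3) cannot be dropped.* Take $d=1$ and the SCAD penalty, for which $p_\lambda'(t)=(3.7\lambda-t)_+/2.7$ when $t>\lambda$. Choose $3.7\lambda=1-1/n$, so that $a_n=b_n=0$. If $0<A_n<1/2.7$ and $|v|<1/2$, then
$$
D'(v)=A_nv-g_n+(-v-1/n)_+/2.7\ \ge\ -A_n/n-g_n .
$$
By (A.3), which does not use (C3), $A_n\xrightarrow{P}1/4$ and $\sqrt n\,g_n\xrightarrow{D}N(0,1/48)$. The lower bound is therefore valid and positive with probability tending to $1/2$. On that event, no local minimizer lies within distance $1/2$ of $\beta_0=1$.

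*The rank condition in Part (1) cannot be dropped.* Add a covariate $X_2\equiv0$ with coefficient zero and standard normal measurement error $U_2$, and use no penalty. By Lemma A.1,
$$
(A_n)_{22}=n^{-1}\sum_i(U_{i2}^2-1)+o_p(n^{-1/2}).
$$
This is negative with probability tending to $1/2$. On that event, the quadratic $\mathcal L_P$ has no local minimizer.
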